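# Lossless Intermittent Communication for Nonlinear Pursuit-Evasion Games with Quadratic Input Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-horizon pursuit-evasion games in which the evader observes the state continuously, while the pursuer plays deterministically and can query a remote sensor only $N$ times. In linear-quadratic games with a dominant pursuer, some finite $N$ is known to give exactly the continuous-communication value. We determine how far this extends to smooth nonlinear control-affine dynamics, smooth nonconvex state costs, and bounded inputs with quadratic costs. If the Hamiltonian is concave in the costate, one finite schedule is lossless from every initial state, even where the value is not differentiable. If it is convex, finitely many communications suffice from almost every initial state. For constant input matrices and inactive input bounds there is no third case: every other pair of matrices admits a smooth game whose loss is of order $1/N$ on an open set. Without any dominance, finitely many communications suffice whenever the value is smooth around the optimal path. For fully actuated players with inactive bounds, this condition is also necessary when the value is semiconvex, or when both players are required to be lossless.

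## I. Introduction

The value of a differential game [1] is defined for players who observe the state at all times. The classical constructions [2], [3] approach it by letting the number of observations tend to infinity. When observations must be requested from a remote sensor, it matters whether this limit is needed at all.

For linear-quadratic games in which the pursuer has more control authority than the evader, Maity [4] showed that it is not. Finitely many communications, placed according to the escape times of a Riccati equation, give exactly the continuous-communication payoff. That work asks when such a schedule exists and how the payoff degrades with too few communications, and it proposes bounded inputs as a more realistic model. Its argument uses a quadratic value function and a linear estimation error. Both are lost when the dynamics are nonlinear or the inputs saturate, and the value can then have singular surfaces.

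In this paper, we address these questions for control-affine games with a fixed horizon, smooth data, quadratic input costs and compact convex input sets. The pursuer is deterministic, but it may choose its request times adaptively. We call an initial state *lossless* if finitely many communications guarantee exactly the continuous-communication value.

1. If the Hamiltonian is concave in the costate, every state is lossless, with a common schedule (Theorem 1). This condition is the nonlinear form of the assumption in [4].
2. If the Hamiltonian is convex in the costate, so that the evader dominates, almost every state is lossless (Theorem 2).
3. Without any dominance, a state is lossless if the value is smooth around its optimal path, whatever singularities lie elsewhere (Theorem 3). For fully actuated players with inactive bounds, the converse holds when the value is semiconvex or when both players are to be lossless (Theorem 4).
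4. For constant input matrices and inactive bounds, the conditions in 1 and 2 cannot be weakened (Theorem 5). When neither player dominates, the worst-case loss has exact order $1/N$.

Under strict dominance of either player, we also show that the loss is exponentially small in $N$ from every state, even for a merely Lipschitz terminal cost.

The earlier exact results that we know of concern specific models. Games with interrupted observation go back to Melikyan and Chernousko [5], and geometric observation schedules for simple motion appear in [6], [7]. The recent preprint [8] shows that, in a class of reach-avoid games, Isaacs' geometric strategy remains exactly optimal when it is updated at sufficiently close discrete times. The linear-quadratic case is closely related to sampled-data $H_\infty$ control [9], and its stochastic versions with costly sensing are studied in [10], [11].

Our proofs borrow several ideas from Hamilton–Jacobi theory. Semiconcavity and stability under minima are classical for one-player problems [12], [13]. The combination of forward and backward evolutions in Theorem 2 follows an idea of Lasry–Lions [14] and Bernard [15]. Lemma 6 is a two-player counterpart of the regularity result in [16]; see [17] for local regularity of Isaacs equations. A convex-or-concave alternative also arises in a different question, the comparison of variational and viscosity solutions [18]. Our lower bound uses a random open-loop evader, in the spirit of [19].

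Section II describes the game, and Section III compares closed-loop and open-loop play. Section IV contains the main results, and Section V discusses what remains open.

## II. Problem Formulation

The state $x(t)\in\mathbb R^d$ follows
$$\dot x=F(t,x,u,v)\triangleq f(t,x)+B(t,x)u+C(t,x)v,\qquad x(0)=x_0. \tag{1}$$
The pursuer's input $u$ and the evader's input $v$ are measurable, with values in compact convex sets $U_p$ and $U_e$ that contain the origin. The pursuer minimizes, and the evader maximizes,
$$J=\int_0^T L\,dt+g(x(T)),\qquad L\triangleq \ell(t,x)+\tfrac12|u|^2-\tfrac12|v|^2. \tag{2}$$
Constant positive definite input weights can be absorbed by a change of input coordinates.

**Assumption 1.** The functions $f,B,C,\ell$ are $C^2$ on $[0,T]\times\mathbb R^d$, with bounded first and second derivatives in $x$. The matrices $B$ and $C$ are bounded, and $g$ is Lipschitz.

This assumption holds throughout. We call $g$ *smooth* if it is also $C^2$ with bounded Hessian. Quadratic state costs are covered on any bounded set of initial states, because they can be cut off outside the reachable region.

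Let $V(t,x)$ be the value under continuous communication. It is the infimum, over nonanticipative maps $\alpha:v\mapsto u$, of the supremum over $v$ of the payoff from $(t,x)$.

An *$N$-request strategy* operates as follows. At $t_0=0$ and at each request time $t_i$, the pursuer learns $x(t_i)$. Using everything received so far, it chooses $t_{i+1}\in(t_i,T]$ and its input on $[t_i,t_{i+1})$. The choice $t_{i+1}=T$ means that there is no further request, and it must be made for some $i\le N$.

Let $V_N(x_0)$ be the infimum of $\sup_vJ$ over these strategies. They are nonanticipative, so the *loss*
$$D_N(x_0)\triangleq V_N(x_0)-V(0,x_0)$$
is nonnegative. The state $x_0$ is *lossless* if, for some $N$, an $N$-request strategy guarantees $J\le V(0,x_0)$.

A *schedule* is a fixed set $\mathcal T=\{0=t_0<\dots<t_{N+1}=T\}$, and its *mesh* is its largest gap. The *swapped game* has payoff $-J$ and the roles of the players exchanged. It is again of the form (1)–(2). A state is *lossless for the evader* if it is lossless in the swapped game.

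A function $\varphi$ is *$K$-semiconcave* if $\varphi-\frac K2|x|^2$ is concave. Equivalently, $\varphi$ is an infimum of paraboloids with Hessian $KI$, and then one such paraboloid touches it from above at each point. It is *semiconvex* if $-\varphi$ is semiconcave. The letter $c$ denotes positive constants that may change from line to line.

## III. Closed-loop and Open-loop Play

For Lipschitz $\varphi$, consider the payoff $\int_s^tL\,d\tau+\varphi(x(t))$ with $x(s)=x$. We write $S_{s,t}\varphi(x)$ for its closed-loop value $\inf_\alpha\sup_v$. We write $S^+_{s,t}\varphi(x)$ and $S^-_{s,t}\varphi(x)$ for the open-loop values $\inf_u\sup_v$ and $\sup_v\inf_u$. All three operators are monotone, commute with adding constants, and are continuous under locally uniform convergence of $\varphi$.

The infimum in $S^+$ is attained. Indeed, trajectories depend continuously on the inputs in the weak $L^2$ topology, and $\int|u|^2$ is weakly lower semicontinuous. With the schedule $\mathcal T$, the pursuer can therefore guarantee
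$$V_{\mathcal T}\triangleq S^+_{t_0,t_1}\cdots S^+_{t_N,t_{N+1}}g. \tag{3}$$

The Hamiltonian is
$$H(t,x,p)=\min_{u\in U_p}\max_{v\in U_e}\,(p\cdot F+L).$$
Its saddle point $(\bar u,\bar v)$ consists of the projections of $-B^\top p$ onto $U_p$ and of $C^\top p$ onto $U_e$. The derivatives $H_p=F$ and $H_x=\partial_x(p\cdot F+L)$, evaluated at $(\bar u,\bar v)$, are uniformly Lipschitz in $(x,p)$ for bounded $p$.

Let $\Lambda>0$ bound $|F_x|$ and $|\ell_x|$, and define
$$\rho(r)=(\operatorname{Lip}g+1)e^{\Lambda r}-1,\qquad R=\rho(2T)+1. \tag{4}$$
By Gronwall's inequality, the three operators map $\rho(r)$-Lipschitz functions to $\rho(r+t-s)$-Lipschitz functions.

We use the following standard facts [20], [21].

- **(F1)** $S_{s,t}=S_{s,r}S_{r,t}$ for $s\le r\le t$, and $S^-\le S\le S^+$. The swapped game has value $-V$.
- **(F2)** The function $Z(\tau,x)=S_{\tau,t}\varphi(x)$ is a locally Lipschitz viscosity solution of $Z_\tau+H(\tau,x,Z_x)=0$. In particular, it satisfies this equation almost everywhere. If $Z-\psi$ has an interior local maximum at a point where $\psi$ is differentiable, then $\psi_\tau+H(\tau,x,\psi_x)\ge0$ there.
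- **(F3)** If $\psi$ is $C^1$ and $\psi_\tau+H(\tau,x,\psi_x)\ge-\varepsilon$ near all points reachable from $(s,x)$, then $\psi(s,x)\le S_{s,t}\psi(t,\cdot)(x)+\varepsilon(t-s)$.

A *characteristic* is a solution $(\bar x,p,w)$, with $|p|\le R$, of
$$\dot{\bar x}=H_p,\qquad \dot p=-H_x,\qquad \dot w=p\cdot H_p-H=-L(\tau,\bar x,\bar u,\bar v). \tag{5}$$
Since $|\dot p|\le\Lambda(|p|+1)$, a bound $|p|\le\rho(r)$ at either end of $[s,t]$ gives $|p|\le\rho(r+t-s)$ on the whole interval.

We will also use a *shooting argument*. Let $q$ be continuous on the set reachable at time $t$ from $(s,x)$, with $|q|\le\rho(r)$ and $r+t-s\le2T$. Then some characteristic has $\bar x(s)=x$ and $p(t)=q(\bar x(t))$. To see this, take a continuous costate path bounded by $R$, solve the first equation of (5) forward, and then solve the second backward from $q(\bar x(t))$. The resulting map on costate paths is continuous and compact, so Schauder's theorem gives a fixed point.

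Given a characteristic and a symmetric matrix $P$, we define
$$\Pi^P_\tau(x)=w(\tau)+p(\tau)\cdot y+\tfrac12y^\top Py,\qquad y=x-\bar x(\tau).$$
A scalar superscript $K$ stands for $KI$. The first lemma shows that open-loop play over a short interval is safe when the cost-to-go lies below such a paraboloid.

**Lemma 1.** There is $\theta>0$ with the following property. Consider a characteristic on $[s,t]$ and a number $K\ge1$ with $K(t-s)\le\theta$. If the pursuer plays $\bar u$ from $\bar x(s)$, then for every $v$,
$$\int_s^tL\,d\tau+\Pi^K_t(x(t))\le w(s)-\frac14\int_s^t|v-\bar v|^2d\tau. \tag{6}$$
Moreover, if $\Pi_t^{-K}\le\varphi\le\Pi^K_t$, then $S^-_{s,t}\varphi=S_{s,t}\varphi=S^+_{s,t}\varphi=w(s)$ at $\bar x(s)$.

*Proof:* Let $\mathcal H(x,v)=p\cdot F(\tau,x,\bar u,v)+L(\tau,x,\bar u,v)$. The equations for $p$ and $w$ give
$$L+\frac{d}{d\tau}(w+p\cdot y)=\mathcal H(x,v)-\mathcal H(\bar x,\bar v)-\mathcal H_x(\bar x,\bar v)\cdot y.$$
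Expanding in $x$ and integrating, we obtain
$$\int_s^tL+w(t)+p(t)\cdot y(t)-w(s)=\int_s^t\Big[\mathcal H(\bar x,v)-\mathcal H(\bar x,\bar v)+O\big(|y|^2+|y||v-\bar v|\big)\Big]d\tau. \tag{7}$$
Since $\bar v$ maximizes $\mathcal H(\bar x,\cdot)$ over a convex set, $\mathcal H(\bar x,v)-\mathcal H(\bar x,\bar v)\le-\frac12|v-\bar v|^2$. The integrand is thus at most $-\frac38|v-\bar v|^2+c|y|^2$.

Gronwall's inequality gives $\sup|y|^2\le c(t-s)\int|v-\bar v|^2$. For small $\theta$, the terms $c\int|y|^2$ and $\frac K2|y(t)|^2$ therefore sum to at most $\frac18\int|v-\bar v|^2$. This proves (6). The last claim follows from (6), its analogue for the evader, and (F1). ∎

The second lemma carries an upper paraboloid backward in time. Along a characteristic, let
$$E(\tau,z)=H(\tau,\bar x,p+z)-H(\tau,\bar x,p)-H_p(\tau,\bar x,p)\cdot z.$$

**Lemma 2.** There is $c_0>0$ with the following property. Let $Z(\tau,\cdot)=S_{\tau,t}\varphi$ be $R$-Lipschitz for $\tau\in[s,t]$. Consider a characteristic on $[s,t]$ and a positive definite $C^1$ matrix function $P$ with $\varphi\le\Pi_t^{P(t)}$. Suppose that
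$$\tfrac12y^\top\dot Py+E(\tau,z)+c_0\big(|y|^2+|y||z|\big)\le0 \tag{8}$$
whenever $z=Py$ and $|p+z|\le R$. Then $Z(\tau,\cdot)\le\Pi_\tau^{P(\tau)}$ for all $\tau\in[s,t]$.

*Proof:* Let $\psi(\tau,x)=\Pi^{P(\tau)}_\tau(x)$, so that $\psi_x=p+z$. By (5),
$$\psi_\tau+H(\tau,x,\psi_x)=\tfrac12y^\top\dot Py+E(\tau,z)+\big[H(\tau,x,p+z)-H(\tau,\bar x,p+z)-H_x(\tau,\bar x,p)\cdot y\big].$$
Since $H_x$ is Lipschitz, the bracket is at most $c_0(|y|^2+|y||z|)$ when $|p+z|\le R$. Hence $\psi_\tau+H\le0$ wherever $|\psi_x|\le R$.

Suppose that $Z>\psi$ somewhere. For small $\varepsilon>0$, the function $Z-\psi-\varepsilon/(\tau-s)$ then has a positive maximum at a point with $s<\tau<t$. At that point $|\psi_x|\le R$, and (F2) gives $\psi_\tau+H\ge\varepsilon/(\tau-s)^2>0$. This is a contradiction. ∎

The next estimate is the usual delay argument, included for completeness.

**Lemma 3.** Starting from $(s,x)$, any schedule on $[s,T]$ of mesh $h$ guarantees $V(s,x)+ch$, where $c$ is uniform for bounded $x$. In particular, $D_N(x_0)=O(1/N)$.

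*Proof:* Let $\alpha$ be $\varepsilon$-optimal at $(s,x)$. Define $\alpha_h(v)(\tau)=\alpha(v)(\tau-h)$, with the value $0$ for $\tau<s+h$. On each gap, $\alpha_h(v)$ depends only on $v$ before that gap. By choosing near-maximizers gap by gap, the evader shows that the guarantee (3), started at $s$, is at most $\sup_vJ(\alpha_h(v),v)$.

Let $x(\cdot)$ be the trajectory of $(u,v)$ with $u=\alpha(v)$. The matrix $B(\tau,x(\tau))$ is Lipschitz in $\tau$. A change of variable therefore shows that $\int_s^tB(\tau,x(\tau))\,[u(\tau-h)-u(\tau)]\,d\tau=O(h)$, uniformly in $t$. By Gronwall's inequality, the delay changes the trajectory by $O(h)$. It does not increase $\int|u|^2$, so it adds at most $ch$ to the payoff. Let $\varepsilon\to0$. ∎

The loss thus tends to zero in every game. It need not reach zero, even for linear dynamics and smooth convex costs.

**Example 1.** On a line, an inertial pursuer $\ddot x_p=u$, $|u|\le2$, chases an evader $\dot x_e=v$, $|v|\le1$. Let $T=2$ and $\ell=0$. The terminal cost is $g_0(x_e-x_p)$, where $g_0$ is smooth and convex, with $g_0(z)=|z|$ for $|z|\ge\frac13$. We show in Section IV-E that the loss has exact order $1/N^2$ on an open set of initial states. △

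## IV. Game under Intermittent Communication

We say that the *pursuer dominates* if, for some $\delta\ge0$, the function $H(t,x,p)+\frac\delta2|p|^2$ is concave on $|p|\le R$ for all $(t,x)$. The *evader dominates* if the same holds with $-H$ in place of $H$. The dominance is *strict* if $\delta>0$ is possible.

The input bounds are *inactive* if $-B^\top p\in\operatorname{int}U_p$ and $C^\top p\in\operatorname{int}U_e$ for all $(t,x)$ and $|p|\le R$. In that case, on this ball,
$$H=\ell+p\cdot f-\tfrac12p^\top\Delta p,\qquad \Delta\triangleq BB^\top-CC^\top. \tag{9}$$
The pursuer then dominates exactly when $\Delta\succeq0$, which is the nonstrict form of the assumption in [4]. If $B$ and $C$ are constant, $R$ does not depend on the input sets, so sufficiently large balls are inactive.

Dominance also allows saturation. Suppose that $C=\pm\nu B$ with $0<\nu\le1$, and that the input sets are centered balls with radii $r_e\le\nu r_p$. Then $\ell+p\cdot f-H$ is a function of $r=|B^\top p|$ with derivative $\min(r,r_p)-\nu\min(\nu r,r_e)$. This derivative is nonnegative and nondecreasing, so the pursuer dominates. In relative coordinates, this covers the example of [4] with speed limits, whenever the evader's limit is at most half of the pursuer's.

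### A. Dominant Pursuer

**Theorem 1.** Suppose that the pursuer dominates.

(a) If $g$ is semiconcave, in particular if it is smooth, there is $h>0$ such that $V_{\mathcal T}=V(0,\cdot)$ on $\mathbb R^d$ for every schedule of mesh at most $h$.

(b) If the dominance is strict, then for any Lipschitz $g$ there is $c$ such that $\sup_{x_0}D_N(x_0)\le c\,e^{-N/c}$ for all large $N$.

Let $a=\max(4c_0,\delta)$. For $\kappa_0\in(0,1]$, let $\kappa$ solve $\dot\kappa=\delta-a\kappa$ with $\kappa(0)=\kappa_0$. The explicit solution shows that
$$e^{-aT}(\kappa_0+\delta r)\le\kappa(r)\le1,\qquad 0\le r\le T. \tag{10}$$
If the pursuer dominates, then $P=KI$ with $K(\tau)=1/\kappa(T-\tau)$ satisfies (8) along every characteristic. This is because $E\le-\frac\delta2|z|^2$, $K\ge1$ and $\dot K=\delta K^2-aK$.

**Lemma 4.** Suppose that the pursuer dominates.

(a) Let $Y$ be locally Lipschitz on $[s,t]\times\mathbb R^d$ and $R$-Lipschitz in $x$. If $Y_\tau+H(\tau,x,Y_x)=0$ almost everywhere, then $Y(s,\cdot)\le S_{s,t}Y(t,\cdot)$.

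(b) Let $\varphi$ be $\rho(T)$-Lipschitz and $1/\kappa_0$-semiconcave, and let $Z(t)=S_{t,T}\varphi$. Then $Z(t)$ is $1/\kappa(T-t)$-semiconcave, and
$$S^+_{s,t}Z(t)=Z(s)\qquad\text{whenever } t-s\le\theta\,\kappa(T-t). \tag{11}$$

*Proof:* (a) Mollify $Y$ on a slightly smaller time interval. By Jensen's inequality and the continuity of $H$, the mollifications satisfy $\psi_\tau+H(\tau,x,\psi_x)\ge-o(1)$ on compact sets. Apply (F3) and pass to the limit.

(b) We use backward induction. Suppose that $Z(t)$ is $K(t)$-semiconcave, and let $t-s\le\theta/K(t)$. The function $Z(t)$ is $\rho_1$-Lipschitz, with $\rho_1=\rho(2T-t)$.

Let $\xi_1,\xi_2,\dots$ be dense in $\mathbb R^d$, and let $Q_j$ be a paraboloid with Hessian $K(t)I$ that touches $Z(t)$ from above at $\xi_j$. Define
$$\varphi_j(x)=\min_\xi\big[Q_j(\xi)+\rho_1|x-\xi|\big]. \tag{12}$$
This function is $\rho_1$-Lipschitz, has a $K(t)$-Lipschitz gradient, and satisfies $Z(t)\le\varphi_j\le Q_j$. Hence $\min_{j\le m}\varphi_j\to Z(t)$ locally uniformly as $m\to\infty$.

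Let $Z_j(\tau)=S_{\tau,t}\varphi_j$. For each $x$, shooting gives a characteristic with $\bar x(s)=x$, $p(t)=\nabla\varphi_j(\bar x(t))$ and $w(t)=\varphi_j(\bar x(t))$. By Lemma 1,
$$S^+_{s,t}\varphi_j(x)=Z_j(s,x)=w(s).$$
By Lemma 2, $\Pi_s^{K(s)}$ touches $Z_j(s)$ from above at $x$. Thus $Z_j(s)$ is $K(s)$-semiconcave.

At almost every point, the derivative of $\min_{j\le m}Z_j$ equals that of one of the $Z_j$. Part (a) therefore applies and gives
$$Z(s)\le\min_{j\le m}Z_j(s)\le S_{s,t}\Big(\min_{j\le m}\varphi_j\Big)\longrightarrow Z(s).$$
So $Z(s)=\inf_jZ_j(s)$, which is $K(s)$-semiconcave. Finally,
$$Z(s)\le S^+_{s,t}Z(t)\le\inf_jS^+_{s,t}\varphi_j=Z(s).$$
By (10), finitely many such steps cover $[0,T]$. ∎

*Proof of Theorem 1:* Let $\theta'=\theta e^{-aT}$. For (a), apply Lemma 4(b) to $\varphi=g$ and take $h=\theta'\kappa_0$.

For (b), let $\varphi(x)=\min_\xi[g(\xi)+|x-\xi|^2/(2\kappa_0)]$. This function satisfies the hypotheses of Lemma 4(b), and $\varphi\le g\le\varphi+R^2\kappa_0/2$. Choose
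$$t_{i+1}-t_i=\theta'\big(\kappa_0+\delta(T-t_{i+1})\big),\qquad \kappa_0=\frac{\delta T}{(1+\theta'\delta)^{N+1}-1}. \tag{13}$$
These $N+1$ gaps fill $[0,T]$, and $\kappa_0\le1$ for large $N$. By (10) and (11),
$$V_{\mathcal T}\le S_{0,T}\varphi+R^2\kappa_0/2\le V(0,\cdot)+R^2\kappa_0/2.\qquad∎$$

### B. Dominant Evader

When the evader dominates, $V$ can have convex corners, which no paraboloid touches from above. We replace $V$ by an upper bound that is constructed forward in time.

**Theorem 2.** Suppose that the evader dominates.

(a) Every point at which a $C^2$ function touches $V(0,\cdot)$ locally from above is lossless. If $g$ is smooth, almost every point has this property.

(b) If the dominance is strict, then for any Lipschitz $g$ there is $c$ such that $\sup_{x_0}D_N(x_0)\le c\,e^{-N/c}$ for all large $N$.

*Proof:* Consider the *reversed game*. Its time is $T-t$, its dynamics are $-F$, its running cost is $-L$, and $v$ is its minimizing input. It has the form (1)–(2), and its Hamiltonian is $-H$, so its minimizer dominates. Its characteristics are those of (5), traversed backward. We use the same $\rho$ and $R$ for both games, and choose $\theta$ and $c_0$ to be valid for both.

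Let $\varphi\ge V(0,\cdot)$ be $\rho(T)$-Lipschitz and $1/\kappa_0$-semiconcave. Let $W(t)$ be the value of the reversed game with terminal cost $\varphi$ and time $t$ remaining. Then $W(0)=\varphi$, and $W(t)$ is $\rho(T+t)$-Lipschitz. By Lemma 4(b), $W(t)$ is $1/\kappa(t)$-semiconcave.

The function $V$, read backward in time, solves the Isaacs equation of the reversed game almost everywhere. Lemma 4(a) therefore gives $V(t,\cdot)\le W(t)$. In particular, $g\le W(T)$.

Now fix $x$ and $s<t$ with $t-s\le\theta'(\kappa_0+\delta s)$. Take a paraboloid with Hessian $I/\kappa(s)$ that touches $W(s)$ from above at $x$, and let $p(s)$ be its slope there. Solve (5) forward from $(x,p(s),W(s,x))$. Since $|p(s)|\le\rho(T+s)$, the costate remains bounded by $R$.

Lemma 2, applied in the reversed game, gives $W(t)\le\Pi_t^{1/\kappa(t)}$. By (10), $t-s\le\theta\kappa(t)$. Inequality (6), applied in the original game, now gives $S^+_{s,t}W(t)(x)\le W(s,x)$. Consequently,
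$$V_{\mathcal T}\le\varphi\qquad\text{if } t_{i+1}-t_i\le\theta'(\kappa_0+\delta t_i)\text{ for all } i. \tag{14}$$

For (a), suppose that a $C^2$ function touches $V(0,\cdot)$ locally from above at $x_0$. Since $V(0,\cdot)$ is Lipschitz, a sufficiently curved paraboloid touches it globally. Construction (12), with $\rho_1=\rho(T)$, turns this paraboloid into an admissible $\varphi$ with $\varphi(x_0)=V(0,x_0)$. By (14), $x_0$ is lossless.

If $g$ is smooth, Lemma 4(b) applies to the swapped game, whose Hamiltonian is $-H(t,x,-p)$. It shows that $V(t,\cdot)$ is semiconvex, uniformly in $t$. By Alexandrov's theorem [12], $V(0,\cdot)$ has a second-order expansion at almost every point. This completes (a).

For (b), take $\varphi(x)=\min_\xi[V(0,\xi)+|x-\xi|^2/(2\kappa_0)]+R^2\kappa_0/2$. Then $0\le\varphi-V(0,\cdot)\le R^2\kappa_0/2$. Apply (14) to the mirror image of the schedule (13). ∎

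**Remark 1.** The two geometric schedules point in opposite directions. When the pursuer dominates, the requests cluster near the final time. When the evader dominates, they cluster near the initial time.

### C. Games without Dominance

When the players steer separate components of the state, $\Delta$ is typically indefinite. We now give a criterion that depends on the initial state and not on dominance.

We call $x_0$ *regular* if there are a path $\bar x$ with $\bar x(0)=x_0$ and a tube
$$\mathcal N_r=\{(t,x):0\le t\le T,\ |x-\bar x(t)|\le r\},\qquad r>0,$$
with two properties. First, $V_x$ exists on $\mathcal N_r$, is continuous there, and is uniformly Lipschitz in $x$. Second, $\dot{\bar x}=H_p(t,\bar x,V_x(t,\bar x))$. Thus the optimal path from a regular state stays away from the singularities of $V$.

**Theorem 3.** Every regular state is lossless for each player. Any schedule of sufficiently small mesh can be used.

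*Proof:* Regularity is preserved by swapping, so we consider only the pursuer. Since $V$ is globally Lipschitz in $x$, there is $K\ge1$ with the following property. For every $(t,\xi)\in\mathcal N_{r/2}$, the function $V(t,\cdot)$ lies between its two tangent paraboloids at $\xi$ with Hessians $\pm KI$.

Take the mesh $h\le\theta/K$ so small that no trajectory starting in $\mathcal N_{r/4}$ can leave $\mathcal N_{r/2}$ within time $h$. Define
$$M(t)=\int_0^tL\,d\tau+V(t,x(t)), \tag{15}$$
so that $M(0)=V(0,x_0)$ and $M(T)=J$.

As long as its samples lie in $\mathcal N_{r/4}$, the pursuer acts as follows. At $t_i$, it finds by shooting a characteristic $(x^i,p^i,w^i)$ that starts at $x(t_i)$ and whose terminal costate and terminal $w$ are $V_x$ and $V$ at $(t_{i+1},x^i(t_{i+1}))$. It plays the corresponding input. If $v^i$ is the evader's input on this characteristic, Lemma 1 gives
$$M(t_{i+1})\le M(t_i)-\frac14\int_{t_i}^{t_{i+1}}|v-v^i|^2d\tau. \tag{16}$$
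If no sample falls outside $\mathcal N_{r/4}$, then $J\le V(0,x_0)$.

Otherwise, let $t_j$ be the first request time at which a sample does. Let $\mathcal E$ be the sum of the integrals in (16) over $i<j$. Before $t_j$, the differences $x^i-x$ and $p^i-V_x(t,x)$ tend to zero uniformly as $h\to0$. Hence
$$\dot x=H_p(t,x,V_x(t,x))+o(1)+O(|v-v^i|).$$
The first term is Lipschitz in $x$ on the tube, so Gronwall's inequality gives
$$r/4\le|x(t_j)-\bar x(t_j)|\le o(1)+c\sqrt{\mathcal E}.$$
For small $h$, it follows that $\mathcal E\ge\eta$, where $\eta>0$ does not depend on $h$ or $v$. From $t_j$ onward, the pursuer uses Lemma 3. Then $J\le V(0,x_0)-\eta/4+ch$, which is at most $V(0,x_0)$ for small $h$. ∎

The evader can force a positive error by steering toward a singular surface, but it pays more than that error to get there. We next prove a converse.

**Assumption 2.** The terminal cost is smooth, the input bounds are inactive, and $B(t,x)$ and $C(t,x)$ have full row rank everywhere.

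This assumption is used only in the rest of this subsection.

**Theorem 4.** Let Assumption 2 hold.

(a) A state is lossless for both players if and only if it is regular.

(b) Suppose that $V(t,\cdot)$ is semiconvex, uniformly in $t$. Then a state is lossless for the pursuer if and only if it is regular.

The hypothesis of (b) holds if the evader dominates, as shown in the proof of Theorem 2. It also holds if $f$ is affine in $x$, $B$ and $C$ do not depend on $x$, and $\ell(t,\cdot)$ and $g$ are convex. In that case the payoff is jointly convex in $(x,\alpha)$, so $V(t,\cdot)$ is convex.

The proof needs two lemmas. The first reverses the implication of Lemma 1.

**Lemma 5.** Let Assumption 2 hold. Fix $(s,\xi)$ and a pursuer input $u^*$ on $[s,t]$. Suppose that
$$\int_s^\tau L+V(\tau,x(\tau))\le V(s,\xi)\qquad\text{for all } v \text{ and all }\tau\in[s,t]. \tag{17}$$
Suppose also that some $v^*$, with trajectory $\bar x$, gives equality for all $\tau$. Then $\bar x$ and $w(\tau)=V(\tau,\bar x(\tau))$ belong to a characteristic. Moreover, there is $K$ such that $V(\tau,\cdot)\le\Pi^K_\tau$ for all $\tau$ in the closed interval $[s,t]$.

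*Proof:* *Step 1: the costate.* The input $v^*$ maximizes $\int_s^tL+V(t,x(t))$. This is a free-endpoint problem with a Lipschitz terminal reward. The maximum principle [22] gives a costate $p$ such that $\dot p=-\partial_x(p\cdot F+L)$ along $(\bar x,u^*,v^*)$, $|p(t)|\le\operatorname{Lip}V(t,\cdot)$, and $v^*$ maximizes $p\cdot F+L$. Thus $|p|\le\rho(T)$ and $v^*=C^\top p$.

Equality in (17) gives $\dot w=-L$. Identity (7) therefore holds with $(u^*,v^*)$ in place of $(\bar u,\bar v)$. Since $v^*$ is interior, $\mathcal H(\bar x,v)-\mathcal H(\bar x,v^*)=-\frac12|v-v^*|^2$.

*Step 2: a bound for $\tau>s$.* Given $\eta\in\mathbb R^d$, the evader produces the deviation $y(\sigma)=\eta(\sigma-s)/(\tau-s)$ on $[s,\tau]$ with an input of the form
$$v-v^*=C(\sigma,x)^\dagger\Big[\frac{\eta}{\tau-s}+O(|\eta|)\Big],\qquad C^\dagger=C^\top(CC^\top)^{-1}. \tag{18}$$
Whenever this input is admissible, (7) and (17) give
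$$V(\tau,\bar x(\tau)+\eta)\le w(\tau)+p(\tau)\cdot\eta+\frac12\int_s^\tau|v-v^*|^2d\sigma+c|\eta|^2. \tag{19}$$
It is admissible for $|\eta|\le c_1(\tau-s)$, with some $c_1>0$. For larger $\eta$, we use the Lipschitz bound on $V$. Together these give
$$V(\tau,\cdot)\le\Pi_\tau^{c/(\tau-s)},\qquad s<\tau\le t. \tag{20}$$

*Step 3: the pursuer's input.* By (20), near any $\tau\in(s,t)$ a function $\Pi^K$ with constant $K$ touches $V$ from above along the path. For almost every $\tau$, it is differentiable at $(\tau,\bar x(\tau))$. Its gradient there is $p$, and its time derivative is $-(p\cdot F+L)$, evaluated at $(u^*,v^*)$. Fact (F2) gives $p\cdot F+L\le H$. Since $v^*$ is the maximizer, $u^*$ must be the minimizer. Hence $(\bar x,p,w)$ is a characteristic.

*Step 4: a uniform bound near $s$.* Let $B_0=B(s,\xi)$, $C_0=C(s,\xi)$ and $\Sigma=C_0C_0^\top$. Fix a small $\varepsilon>0$ with $2\varepsilon I\prec B_0B_0^\top$ and $2\varepsilon I\prec\Sigma$. Then take $h>0$ small, set $r=s+h$, and define
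$$Y(\tau)=(\tau-s)(\Sigma-\varepsilon I)+(r-\tau)(B_0B_0^\top-2\varepsilon I),\qquad P=Y^{-1}.$$
The matrix $Y$ is positive definite on all of $[s,r]$, and $\dot Y=\varepsilon I-\Delta(s,\xi)$. For $z=Py$, we have $|y|\le ch|z|$. By (9), the left side of (8) is
$$\tfrac12z^\top\big(\Delta(s,\xi)-\varepsilon I-\Delta(\tau,\bar x)\big)z+O(h)|z|^2=\big(-\tfrac\varepsilon2+O(h)\big)|z|^2\le0.$$

It remains to check that $V(r,\cdot)\le\Pi_r^{P(r)}$. Let $\bar x(r)+\eta$ maximize $V(r,\cdot)-\Pi_r^{P(r)}$, and write $\eta=h(\Sigma-\varepsilon I)z$. At this maximum, $|p(r)+z|\le R$. The input (18), with $\tau=r$, satisfies
$$v-v^*=C_0^\dagger(\Sigma-\varepsilon I)z+O(h|z|),\qquad v=C_0^\top(p(r)+z)+O(\varepsilon+h).$$
It is admissible for small $\varepsilon$ and $h$, because the bounds are inactive. By (19), the maximum is at most
$$\frac h2z^\top\big[(\Sigma-\varepsilon I)\Sigma^{-1}(\Sigma-\varepsilon I)-(\Sigma-\varepsilon I)\big]z+ch^2|z|^2\le\Big(-\frac{\varepsilon h}4+ch^2\Big)|z|^2\le0.$$
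Lemma 2 now gives a uniform bound on $[s,r]$, and (20) gives one on $[r,t]$. ∎

**Lemma 6.** Let Assumption 2 hold. Suppose that a characteristic on $[0,T]$ satisfies $\Pi_t^{-K}\le V(t,\cdot)\le\Pi_t^K$ for all $t$, with a constant $K\ge1$. Then $\bar x(0)$ is regular.

*Proof:* Suppose that $V(t,\cdot)$ is $C^2$ near $\bar x(t)$, as it is for $t=T$. Its Hessian at $\bar x(t)$ has norm at most $K$. The norm is therefore at most $2K$ on a ball of some radius $2r$ around $\bar x(t)$. For $|\xi-\bar x(t)|\le r$ and all $x$, we claim that
$$|V(t,x)-V(t,\xi)-V_x(t,\xi)\cdot(x-\xi)|\le\tfrac92K|x-\xi|^2. \tag{21}$$
Inside the ball of radius $2r$, this follows from Taylor's theorem. Outside it, $|\xi-\bar x(t)|\le|x-\xi|$ and $|x-\bar x(t)|\le2|x-\xi|$. The claim then follows from the hypothesis at $x$ and at $\xi$, together with $|V_x(t,\xi)-p(t)|\le2K|x-\xi|$.

Let $X(\tau,\xi)$ be the state on the characteristic that ends at $(\xi,V_x(t,\xi),V(t,\xi))$. By (9), $H$ is $C^2$ for $|p|<R$. The variational equation gives $|X_\xi-I|\le cK(t-\tau)$, with $c$ independent of $t$ and $r$. Put
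$$h_0=\min\{\theta/(9K),\,1/(2cK)\}.$$
For $t-\tau\le h_0$, the map $X(\tau,\cdot)$ is a $C^1$ diffeomorphism whose image contains the ball of radius $r/2$ around $\bar x(\tau)$. The method of characteristics thus gives a classical solution of the Isaacs equation on this tube. Its gradient is the costate, so it is $C^2$ in $x$. By (21) and Lemma 1, it equals $V$.

We can now repeat the argument from time $t-h_0$. The radius may shrink, but $h_0$ does not change. Finitely many steps reach time $0$. ∎

*Proof of Theorem 4:* Sufficiency is Theorem 3. For necessity, fix a lossless strategy of the pursuer, and let $M$ be as in (15). After any history up to time $\tau$, the strategy's continuation is nonanticipative, so the evader can obtain at least $M(\tau)-\varepsilon$. Therefore $M\le V(0,x_0)$ at all times in every play.

We need a play in which $M$ is constant. In case (a), take the play generated by the two lossless strategies. In case (b), construct it between successive requests, where the pursuer's input is fixed. By (F1), the evader can keep $M\ge V(0,x_0)-1/m$ at the points of a grid of mesh $1/m$. Take a weak limit of these inputs as $m\to\infty$. The trajectories converge uniformly, the functions $M$ are uniformly Lipschitz, and $-\int|v|^2$ is weakly upper semicontinuous. The limit thus has $M\ge V(0,x_0)$ throughout the interval.

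Apply Lemma 5 on each of the finitely many intervals between the pursuer's requests in this play. It gives paraboloids with a common Hessian bound that touch $V$ from above along the play. Paraboloids touching from below come from Lemma 5 in the swapped game in case (a), and from semiconvexity in case (b).

Hence $V(t,\cdot)$ is differentiable along the play, and all these paraboloids have slope $V_x$. In particular, the costates of consecutive characteristics agree at the request times. They join into one characteristic, and Lemma 6 applies. ∎

### D. Payoff Degradation

We now determine the loss, up to an explicit factor, in a family of linear games. Let $f=A(t)x$ and $\ell=0$, and let $B$ and $C$ be constant. Let $n(t)$ solve $\dot n=-A^\top n$. The scalar $z=n\cdot x$ then satisfies
$$\dot z=\beta\cdot u+\gamma\cdot v,\qquad \beta=B^\top n,\quad \gamma=C^\top n.$$
Assume that $\pm\beta(t)\in U_p$ and $\pm\gamma(t)\in U_e$. With $b_p=|\beta|^2$ and $b_e=|\gamma|^2$, define
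$$G(t)=\int_t^T(b_e-b_p)\,d\tau,\qquad G_*=\max_{[0,T]}G,\qquad \Gamma=G_*-G.$$
Let $g(x)=g_0(n(T)\cdot x)$, where $g_0$ is Lipschitz and $|z|\le g_0(z)\le\max(|z|,G_*/2)$. If $G_*>0$, then $g_0$ can be chosen smooth and convex.

For a schedule $\mathcal T$, let
$$m(\mathcal T)=\max_i\Big[\int_{t_i}^{t_{i+1}}b_p\,d\tau-\Gamma(t_i)\Big]=\max_i\Big[\int_{t_i}^{t_{i+1}}b_e\,d\tau-\Gamma(t_{i+1})\Big]. \tag{22}$$
Let $m_N$ be its infimum over schedules with at most $N$ requests. We have
$$m(\mathcal T)\ge\int_\tau^{t_{i+1}}b_p\,d\sigma-\Gamma(\tau)\qquad\text{for }\tau\in[t_i,t_{i+1}], \tag{23}$$
because the right side has derivative $-b_e\le0$ in $\tau$. Taking $\tau$ at a zero of $\Gamma$ shows that $m(\mathcal T)\ge0$.

**Lemma 7.** If $n(0)\cdot x_0=q\,\Gamma(0)$ with $|q|<1$, then
$$\tfrac12(1-q^2)\,m_N\le D_N(x_0)\le\tfrac12m_N.$$

*Proof:* Let $V_*=\frac12(G_*+q^2\Gamma(0))$.

For the upper bound, fix $\mathcal T$, write $m=m(\mathcal T)$ and $Y=m+\Gamma$, and define
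$$\Phi(t,z)=\tfrac12(G_*+m)+\max_{|\lambda|\le1}\big[\lambda z-\tfrac12Y(t)\lambda^2\big].$$
The choices $\lambda=0,\pm1$ show that $g_0\le\Phi(T,\cdot)$. On a gap $[s,t]$, let $\lambda_0$ be a maximizer at $(s,z(s))$, and let the pursuer play $u=-\lambda_0\beta$. Since $\lambda\gamma\cdot v-\frac12|v|^2\le\frac12\lambda^2b_e$, every $v$ and every $|\lambda|\le1$ satisfy
$$\int_s^tL+\lambda z(t)-\tfrac12Y(t)\lambda^2\le\lambda z(s)-\tfrac12Y(s)\lambda^2+\tfrac12(\lambda-\lambda_0)^2\int_s^tb_p.$$
By (22), $\int_s^tb_p\le Y(s)$. The optimality of $\lambda_0$ then bounds the right side by $\lambda_0z(s)-\frac12Y(s)\lambda_0^2$. Thus $S^+_{s,t}\Phi(t)\le\Phi(s)$, and
$$V_{\mathcal T}(x_0)\le\Phi(0,q\Gamma(0))\le V_*+m/2.$$

For the lower bound, fix any $N$-request strategy. Let $\mathcal T$ consist of its request times against the input $v=q\gamma$, and let $i$ attain the maximum in (22). Draw a sign $\sigma=\pm1$ with mean $q$. Let the evader play $q\gamma$ until $t_i$ and $\sigma\gamma$ afterward. The pursuer's input does not depend on $\sigma$ before $t_{i+1}$.

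We bound $g_0(z(T))$ below by $\sigma z(T)$ and take expectations. The pursuer's term $\mathbb E[\sigma\beta\cdot u+\frac12|u|^2]$ is at least $-\frac12q^2b_p$ before $t_{i+1}$ and at least $-\frac12b_p$ afterward. The evader's term $\mathbb E[\sigma\gamma\cdot v-\frac12|v|^2]$ equals $\frac12q^2b_e$ before $t_i$ and $\frac12b_e$ afterward. Adding $\mathbb E[\sigma z(0)]=q^2\Gamma(0)$, we obtain
$$\mathbb EJ\ge V_*+\tfrac12(1-q^2)\Big[\int_{t_i}^{t_{i+1}}b_p-\Gamma(t_i)\Big]\ge V_*+\tfrac12(1-q^2)m_N.$$
At least one of the two signs gives this payoff or more.

Finally, $m_N\to0$, and $V_N(x_0)\to V(0,x_0)$ by Lemma 3. Hence $V(0,x_0)=V_*$. ∎

Suppose that $b_p$ and $b_e$ are constant, positive and different. The terms of (22) are $b_pt_{i+1}-b_et_i$ if $b_e>b_p$, and $b_e(T-t_i)-b_p(T-t_{i+1})$ otherwise. Solving these linear recursions gives
$$m_N=\frac{|b_p-b_e|\,T}{\mu^{N+1}-1},\qquad \mu=\max\Big(\frac{b_p}{b_e},\frac{b_e}{b_p}\Big). \tag{24}$$
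This parallels the simple-motion formula in [7]. Applied to scalar games with inactive bounds, it shows that the exponential order in Theorems 1(b) and 2(b) cannot be improved.

We can now classify all constant input matrices.

**Theorem 5.** Fix constant matrices $B\ne0$ and $C$, and let $\Delta=BB^\top-CC^\top$. Consider all games with these matrices that satisfy Assumption 1 and have a smooth terminal cost and inactive input bounds.

(a) Every state is lossless in every such game if and only if $\Delta\succeq0$.

(b) Almost every state is lossless in every such game if and only if $\Delta\succeq0$ or $\Delta\preceq0$.

(c) If $\Delta$ is indefinite, one such game, with linear time-varying dynamics and a convex terminal cost, has $D_N(x_0)=\Theta(1/N)$ for every $x_0$ in a nonempty open set.

*Proof:* Sufficiency in (a) and (b) follows from (9) and Theorems 1 and 2. In the constructions below, the input sets are large balls.

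If $\Delta\not\succeq0$, the set $\{n:n^\top\Delta n<0\}$ is open and nonempty. It therefore contains a vector $n$ with $B^\top n\ne0$. Take this $n$ and $A=0$. Then $b_e>b_p>0$, $G_*>0$ and $\Gamma(0)=0$. By Lemma 7 and (24), $D_N(0)>0$ for all $N$. This proves necessity in (a).

Now let $\Delta$ be indefinite. Rotate smoothly from an eigenvector with a positive eigenvalue to one with a negative eigenvalue. This gives a path of unit vectors $n(t)$, which we time so that:

- $n^\top\Delta n>0$ on $[0,T/3)$;
- $n$ is constant on $[T/3,2T/3]$, with $n^\top\Delta n=0$ and $\Delta n\ne0$;
- $n^\top\Delta n<0$ on $(2T/3,T]$.

The matrix $A=-n\dot n^\top$ gives $\dot n=-A^\top n$. Since $b_p-b_e=n^\top\Delta n$, we have $G_*>0$ and $\Gamma(0)>0$, while $\Gamma=0$ on the middle third. There $b_p=b_e=b$, and $b>0$ because $\Delta n\ne0$.

Any $N$ requests leave a part of the middle third of length at least $T/(3(N+1))$ inside a single gap. By (23), $m_N\ge bT/(3(N+1))$. Lemmas 3 and 7 give $D_N=\Theta(1/N)$ at each point of the open set $|n(0)\cdot x_0|<\Gamma(0)$. This proves (c) and necessity in (b). ∎

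### E. Example 1 Revisited

In Example 1, the predicted miss is $z=x_e-x_p-(2-t)\dot x_p$. We have
$$b_p=(2-t)^2,\qquad b_e=1,\qquad \Gamma(t)=\tfrac13(1-t)^2(4-t),\qquad G_*=\tfrac23.$$
Lemma 7 applies whenever $|z(0)|<\frac43$.

By (22), the condition $m(\mathcal T)\le m$ reads
$$t_i\ge t_{i+1}-m-\Gamma(t_{i+1})\qquad\text{for all } i.$$
The right side is nondecreasing in $t_{i+1}$, since its derivative is $b_p$. The fewest requests are therefore obtained by taking equality, working backward from $T$.

Let $m\to0$, and fix a small $\eta>0$. Outside $|t-1|\le\eta$, the number of steps stays bounded. Inside this window, $m+\Gamma$ changes by a factor $1+O(\eta)$ over each step. Since $\eta$ is arbitrary, the total number of steps is
$$(1+o(1))\int_0^2\frac{dt}{m+\Gamma(t)}=\frac{\pi+o(1)}{\sqrt m}.$$
Thus $m_N\sim\pi^2/N^2$. The loss has order $1/N^2$ whenever $|z(0)|<\frac43$, and
$$D_N\sim\frac{\pi^2}{2N^2}\qquad\text{when } z(0)=0.$$

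The pursuer has more authority over the miss before $t=1$, and the evader has more afterward. Near $t=1$, the evader can advance or postpone its choice of escape direction at only a second-order cost. It therefore makes that choice immediately after a communication. The pursuer reduces the damage by clustering its requests around $t=1$, but no finite number removes it.

## V. Conclusion and Discussions

For control-affine games with smooth data and quadratic input costs, finitely many communications can attain the value exactly without linear dynamics or a differentiable value function. They do so from every state when the pursuer dominates, and from almost every state when the evader dominates. For constant input matrices and inactive bounds, these are the only cases with such a guarantee. Without dominance, regularity of the optimal path is sufficient, and it is necessary under the hypotheses of Theorem 4.

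Several questions remain open. The schedules in Theorems 1–3 are not claimed to use the fewest requests. Theorem 4 requires full actuation. Its one-player form also requires semiconvexity, which cannot simply be dropped, because a dominant pursuer is lossless even at corners of the value. A state-by-state criterion that covers both situations would be of interest. Our lower bounds allow adaptive request times, but they do not cover randomized or sensor-initiated communication. Finally, Lemma 1 relies on the strong concavity of the payoff in the evader's input, so capture-time games without input costs need a different argument.
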